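\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ch}{\mathit{Ch}}
\newcommand{\SO}{\mathit{SO}}

\begin{document}

\begin{center}
{\LARGE A short proof of the restabilization formula\\[1mm] for matching markets}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip

{\small Abstract: In a many-to-one market with substitutable and $q$-separable preferences, Mill\'an (2022) determined the outcome of the Set Offering Algorithm on a firm quasi-stable input. Each worker receives the better of her initial position and her position in the firm-optimal stable matching, and the result is the workers' worst stable matching among those that leave none of them worse off. We give a short proof that starts from the definitions and uses no earlier theorem. It describes the algorithm without reference to quasi-stability, and then obtains stability from a single count of employed workers.}

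\medskip

{\small Keywords: Stable matchings, Restabilization, Set Offering Algorithm.}

\medskip

{\small Subject Classification: C78, D47}

\section{Introduction}

This paper gives a short proof of the main theorem of Mill\'an (2022, Theorems 14--16). When workers retire or firms enter, a stable matching turns into a firm quasi-stable matching $\mu$, and firms begin to make offers. The theorem says that, if firms have substitutable and $q$-separable preferences, this process ends at
\[
\SO(\mu)=\mu\vee\mu_\F=\bigwedge S_\W(\mu).
\]
Here $\mu_\F$ is the firm-optimal stable matching, $S_\W(\mu)$ consists of the stable matchings that every worker likes at least as much as $\mu$, and $\vee$ and $\wedge$ give each worker the best and the worst of her positions.

\medskip

Blum, Roth and Rothblum (1997) developed the theory of vacancy chains for one-to-one markets. Cantala (2004) introduced the Set Offering (SO) Algorithm for many-to-one markets, and proved that it preserves firm quasi-stability and takes a firm quasi-stable input to a stable output. Cantala (2011) obtained lattice results for responsive preferences. Mill\'an's proof rests on Cantala's theorem of 2004, on the lattice theorem of Mart\'{\i}nez et al.\ (2001), and on the existence and polarity of the optimal stable matchings. Its longest step shows that the join of a stable and a firm quasi-stable matching is stable, by checking individual rationality, comparing workforces, and excluding blocking pairs case by case.

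\medskip

Wu and Roth (2018) take another route for responsive preferences. They build a lattice of quasi-stable matchings and an isotone operator on it whose fixed points are the stable matchings. Bonifacio et al.\ (2022a, 2022b) follow that route for worker-quasi-stable matchings and for markets with contracts and responsive hospitals, and prove the analogous join formulas under the law of aggregate demand. Yang (2023) also studies re-equilibration in markets with contracts.\footnote{We did not have access to the text of Yang's paper, and our comparison of proofs does not cover it.}

\medskip

Our proof works with the matchings that have no blocking pair, \emph{whether or not they are individually rational for the firms}. We call them unblocked. Order matchings by the workers' preferences, and consider only those in which no worker holds an unacceptable job. Two facts are needed.
\begin{itemize}
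\item From any input, the SO Algorithm returns the least unblocked matching above that input (Lemma \ref{run}).
\item If an unblocked matching lies below a firm quasi-stable one, then both are stable (Lemma \ref{count}). The proof is one chain of inequalities.
\end{itemize}
We apply the second fact once, to the output $\sigma$ obtained from the empty matching and to $\mu\vee\sigma$. There is no need to show that the run from $\mu$ preserves quasi-stability, to examine blocking pairs of the join, or to invoke a lattice or fixed-point theorem. The stability of the output, the existence of $\mu_\F$ and the lattice theorem all come out as consequences.

\medskip

The tools are classical. Describing stability by each firm's choice among the workers willing to join it comes from the fixed-point literature (Adachi, 2000; Echenique and Oviedo, 2004). The induction in Lemma \ref{run} is the optimality argument of Gale and Shapley (1962), which Mill\'an uses with a stable upper bound. The count is of the kind used for rural hospitals and lattice theorems by Alkan (2002), Fleiner (2003) and Hatfield and Milgrom (2005). When the lower matching is already stable, Lemma \ref{count} has a counterpart in Bonifacio et al.\ (2022b, Corollary 1), where it is deduced from the join formula. Our contribution is to apply these tools to unblocked matchings, which makes the remaining machinery unnecessary.

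\medskip

Section 2 sets out the model, and Section 3 contains the count. Section 4 analyzes the algorithm and proves the theorem. Section 5 applies it to a change in the population.

\section{Preliminaries}

A market consists of disjoint finite sets $\F$ of firms and $\W$ of workers, and a preference profile $\mathcal{P}$. A firm $f$ has a strict linear order $P(f)$ on the subsets of $\W$. A worker $w$ has a strict linear order $P(w)$ on $\F\cup\{\emptyset\}$, where $\emptyset$ means unemployment. The corresponding weak orders are $R(f)$ and $R(w)$. We write $\Ch_f(S)$ for the best subset of $S\subseteq\W$ under $P(f)$.

A \emph{matching} $\mu$ gives each worker a position $\mu(w)\in\F\cup\{\emptyset\}$. The workforce of $f$ is $\mu(f)=\{w:\mu(w)=f\}$, and $|\mu|=\sum_f|\mu(f)|$ is the number of employed workers. We write $\alpha\preceq\beta$, and say that $\beta$ is \emph{above} $\alpha$, if $\beta(w)R(w)\alpha(w)$ for every $w$. The matchings $\alpha\vee\beta$ and $\alpha\wedge\beta$ give each $w$ the better and the worse, respectively, of $\alpha(w)$ and $\beta(w)$.

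Let $\mu_\emptyset$ be the matching in which nobody is employed. \emph{Throughout, we consider only matchings above $\mu_\emptyset$}, that is, matchings in which no worker would rather be unemployed. This class is closed under $\vee$ and $\wedge$. Nothing is lost, since the usual definitions of stability and firm quasi-stability include this requirement.

\begin{definition}
A matching $\mu$ is \textbf{individually rational} if $\Ch_f(\mu(f))=\mu(f)$ for all $f$. A pair $(w,f)$ \textbf{blocks} $\mu$ if $fP(w)\mu(w)$ and $w\in\Ch_f(\mu(f)\cup\{w\})$. A matching is \textbf{unblocked} if no pair blocks it, and \textbf{stable} if it is unblocked and individually rational.
\end{definition}

We denote by $S_\W(\mu)$ the set of stable matchings above $\mu$. A stable matching $\mu_\F$ is \emph{firm-optimal} if $\mu_\F(f)R(f)\rho(f)$ for all $f$ and all stable $\rho$. As preferences are strict, there is at most one.

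\begin{definition}
The order $P(f)$ is \textbf{substitutable} if $w\in\Ch_f(S)$ implies $w\in\Ch_f(S\setminus\{w'\})$ for every $w'\ne w$. It is \textbf{$q_f$-separable} if (a) whenever $|S|<q_f$ and $w\notin S$, we have $(S\cup\{w\})P(f)S$ exactly when $\{w\}P(f)\emptyset$, and (b) $\emptyset P(f)S$ whenever $|S|>q_f$.
\end{definition}

We assume throughout that $\mathcal{P}$ is substitutable and $q$-separable, meaning that every firm has both properties. For $T\subseteq S\subseteq\W$ it follows that
\begin{itemize}
\item[(C1)] $\Ch_f(S)\cap T\subseteq\Ch_f(T)$;
\item[(C2)] if $\Ch_f(S)\subseteq T$, then $\Ch_f(T)=\Ch_f(S)$;
\item[(C3)] $|\Ch_f(T)|\le|\Ch_f(S)|$ (the law of aggregate demand).
\end{itemize}
Indeed, (C1) is substitutability applied repeatedly, and (C2) holds because $\Ch_f$ maximizes a strict order. For (C3), call $w$ \emph{good} for $f$ if $\{w\}P(f)\emptyset$. By (C1) with $T$ a singleton, $\Ch_f(S)$ contains only good workers. By (b) it has at most $q_f$ members, and if it has fewer, then by (a) it contains every good worker of $S$. Its size is therefore the minimum of $q_f$ and the number of good workers in $S$.

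\section{Firm quasi-stable and unblocked matchings}

The following notion goes back to Sotomayor (1996) and Blum et al.\ (1997), and in this form to Cantala (2004). Put $W_{f,\mu}=\{w:fP(w)\mu(w)\}$.

\begin{definition}
A matching $\mu$ is \textbf{firm quasi-stable} if $\mu(f)\subseteq\Ch_f(\mu(f)\cup S)$ for all $f$ and all $S\subseteq W_{f,\mu}$. (The case $S=\emptyset$ is individual rationality.)
\end{definition}

The workers \emph{available} to $f$ at $\mu$, and the \emph{demand} of $f$ at $\mu$, are
\[
D_f(\mu)=\{w:fR(w)\mu(w)\}=\mu(f)\cup W_{f,\mu},\qquad C_f(\mu)=\Ch_f(D_f(\mu)).
\]
Note that $\alpha\preceq\beta$ implies $D_f(\beta)\subseteq D_f(\alpha)$.

\begin{lemma}\label{demand}
A matching $\mu$ is
\begin{itemize}
\item[(a)] firm quasi-stable if and only if $\mu(f)\subseteq C_f(\mu)$ for all $f$;
\item[(b)] unblocked if and only if $\mu(f)\supseteq C_f(\mu)$ for all $f$;
\item[(c)] stable if and only if $\mu(f)=C_f(\mu)$ for all $f$.
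\end{itemize}
\end{lemma}

\begin{proof}
(a) By (C1), it suffices to test the largest set, $S=W_{f,\mu}$.

(b) If $w\in C_f(\mu)\setminus\mu(f)$, then $(w,f)$ blocks $\mu$ by (C1). If instead $C_f(\mu)\subseteq\mu(f)$, then (C2) gives $\Ch_f(\mu(f)\cup S)=C_f(\mu)$ for all $S\subseteq W_{f,\mu}$, so $f$ is in no blocking pair.

(c) For unblocked $\mu$, the last equality with $S=\emptyset$ shows that individual rationality means $\mu(f)=C_f(\mu)$ for all $f$.
\end{proof}

\begin{lemma}\label{count}
Let $\alpha$ be unblocked, let $\beta$ be firm quasi-stable, and let $\alpha\preceq\beta$. Then both are stable, and $|\alpha(f)|=|\beta(f)|$ for all $f$.
\end{lemma}

\begin{proof}
We have
\[
|\beta|\ \le\ \sum_f|C_f(\beta)|\ \le\ \sum_f|C_f(\alpha)|\ \le\ |\alpha|\ \le\ |\beta|.
\]
The first three inequalities hold firm by firm, by Lemma \ref{demand}(a), (C3) and Lemma \ref{demand}(b). The last holds because a worker employed at $\alpha$ is employed at $\beta$. So the first three are equalities for every firm. Hence $\beta(f)=C_f(\beta)$ and $\alpha(f)=C_f(\alpha)$, and these sets have the same size.
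\end{proof}

\section{The outcome of restabilization}

\noindent\textbf{The Set Offering Algorithm} (Cantala, 2004).

\smallskip
\noindent\textbf{Input.} A matching $\mu$.

\smallskip
\noindent\textbf{Initialization.} Put $\mu^0=\mu$ and $A_f^0=\W\setminus\mu(f)$ for every $f$.\footnote{In Mill\'an's statement, $A_f^0$ contains only those $w\notin\mu(f)$ with $(S\cup\{w\})P(f)S$ for some $S$ of size less than $q_f$. By separability these are the good workers outside $\mu(f)$. The workers we add are never chosen, so by (C2) both versions make the same offers in every round.}

\smallskip
\noindent\textbf{Round $i=0,1,\dots$}
\begin{itemize}
\item[(1)] Each firm $f$ makes offers to the workers in $O_f^i=\Ch_f(X_f^i)\setminus\mu^i(f)$, where $X_f^i=A_f^i\cup\mu^i(f)$. If there are no offers, stop with output $\SO(\mu)=\mu^i$.
\item[(2)] Each worker $w$ takes as $\mu^{i+1}(w)$ the best among her offers and her current position $\mu^i(w)$, which may be unemployment.
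\item[(3)] Put $A_f^{i+1}=A_f^i\setminus O_f^i$.
\end{itemize}

By step (2), $\mu^0\preceq\mu^1\preceq\cdots$. The algorithm stops, because each offer removes a worker from one of the sets $A_f^i$.

\begin{lemma}\label{run}
For any input $\mu$:
\begin{itemize}
\item[(a)] if $\mu^i\preceq\beta$, then $O_f^i\cap D_f(\beta)\subseteq C_f(\beta)$ for all $f$;
\item[(b)] $\SO(\mu)$ is the least unblocked matching above $\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
A worker $w\notin A_f^i$ either started at $f$ or has had an offer from $f$, so $\mu^i(w)R(w)f$. If she also belongs to $D_f(\mu^i)$, then $\mu^i(w)=f$. Thus $D_f(\mu^i)\subseteq X_f^i$.

(a) We have $D_f(\beta)\subseteq D_f(\mu^i)\subseteq X_f^i$ and $O_f^i\subseteq\Ch_f(X_f^i)$. Apply (C1).

(b) In the last round $k$,
\[
\Ch_f(X_f^k)\subseteq\mu^k(f)\subseteq D_f(\mu^k)\subseteq X_f^k .
\]
By (C2), $C_f(\mu^k)=\Ch_f(X_f^k)\subseteq\mu^k(f)$, so the output is unblocked. Now let $\beta$ be unblocked and $\mu^i\preceq\beta$. By (a), $O_f^i\cap D_f(\beta)\subseteq C_f(\beta)\subseteq\beta(f)$. Hence no worker $w$ receives an offer strictly better than $\beta(w)$ in round $i$, and $\mu^{i+1}\preceq\beta$. By induction, $\mu\preceq\beta$ implies $\SO(\mu)\preceq\beta$.
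\end{proof}

\begin{theorem}[Mill\'an, 2022]\label{main}
Let $\mathcal{P}$ be substitutable and $q$-separable, and let $\mu$ be firm quasi-stable. Then $\mu_\F$ exists, $\SO(\mu)$ is stable and is the least element of $S_\W(\mu)$, and
\[
\SO(\mu)=\mu\vee\mu_\F=\bigwedge S_\W(\mu).
\]
\end{theorem}

\begin{proof}
Let $\sigma=\SO(\mu_\emptyset)$ and $\nu=\mu\vee\sigma$. By Lemma \ref{run}(b), $\sigma$ is the least of all unblocked matchings.

We check that $\nu$ is firm quasi-stable. Let $w\in\nu(f)$, so that $w\in D_f(\nu)$. If $w\in\mu(f)$, then $w\in C_f(\mu)$, and (C1) gives $w\in C_f(\nu)$. Otherwise $w\in\sigma(f)$, so $f$ made her an offer in the run from $\mu_\emptyset$. That run stays below $\nu$, and Lemma \ref{run}(a) gives $w\in C_f(\nu)$. Thus $\nu(f)\subseteq C_f(\nu)$.

By Lemma \ref{count}, both $\sigma$ and $\nu$ are stable. Every unblocked matching above $\mu$ is also above $\sigma$, and hence above $\nu$. So $\nu$ is the least unblocked matching above $\mu$, which is $\SO(\mu)$. Being stable, it is also the least element of $S_\W(\mu)$, and therefore equals $\bigwedge S_\W(\mu)$.

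Finally, $\sigma=\mu_\F$. Indeed, any stable $\rho$ is above $\sigma$, so $\rho(f)\subseteq D_f(\rho)\subseteq D_f(\sigma)$, and $\sigma(f)=C_f(\sigma)$ is the best subset of $D_f(\sigma)$.
\end{proof}

Separability entered the argument only through (C3). With the algorithm initialized as above, the theorem therefore holds for all substitutable preferences that satisfy the law of aggregate demand.

\medskip

The proof of the main theorem is now complete. We next recover its companion results in Mill\'an (2022, Theorem 8, Lemma 10 and Corollary 17), together with the lattice theorem of Mart\'{\i}nez et al.\ (2001). A position is \emph{achievable} for a worker if she holds it in some stable matching.

\begin{corollary}
Let $\mu$ be firm quasi-stable.
\begin{itemize}
\item[(a)] $[\SO(\mu)](w)$ is $\mu(w)$ if that position is achievable for $w$, and is $\mu_\F(w)$ otherwise.
\item[(b)] If $\alpha$ and $\beta$ are stable, so are $\mu\vee\alpha$ and $\alpha\wedge\beta$. Hence the stable matchings form a lattice under $\vee$ and $\wedge$, and $S_\W(\mu)$ is a nonempty sublattice.
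\end{itemize}
\end{corollary}

\begin{proof}
(a) The position $[\SO(\mu)](w)$ is achievable and is the better of $\mu(w)$ and $\mu_\F(w)$. Also, $\mu_\F(w)$ is her worst achievable position, by Theorem \ref{main} applied to $\mu_\emptyset$.

(b) A worker in $(\mu\vee\alpha)(f)$ lies in $C_f(\mu)$ or in $C_f(\alpha)$, and hence in $C_f(\mu\vee\alpha)$ by (C1). So Lemma \ref{count} applies to $\alpha\preceq\mu\vee\alpha$. For $\gamma=\alpha\wedge\beta$, Lemma \ref{run}(b) puts $\SO(\gamma)$ above $\gamma$ and below both $\alpha$ and $\beta$. Thus $\gamma=\SO(\gamma)$ is unblocked, and Lemma \ref{count} applies to $\gamma\preceq\alpha$. The last assertion follows because stable matchings are firm quasi-stable and $\SO(\mu)\in S_\W(\mu)$.
\end{proof}

One half of the theorem survives without quasi-stability.

\begin{corollary}
If $\mu$ is any matching with $S_\W(\mu)\ne\emptyset$, then $\SO(\mu)$ is the least element of $S_\W(\mu)$.
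\end{corollary}

\begin{proof}
By Lemma \ref{run}(b), $\SO(\mu)$ is unblocked, lies above $\mu$, and lies below every member of $S_\W(\mu)$. By Lemma \ref{count} it is stable.
\end{proof}

\section{The original market and the new market}

Suppose that $(\F,\W,\mathcal{P})$ arises from $(\F',\W',\mathcal{P}')$ by entry of firms and retirement of workers. That is, $\F'\subseteq\F$, $\W\subseteq\W'$, and each agent present in both markets ranks the alternatives common to both, including being unmatched, in the same way. Both profiles are substitutable and $q$-separable, and primes refer to the original market. The following conclusions, also due to Mill\'an (2022), now follow quickly.

\begin{corollary}
Let $\mu'$ be stable in the original market, and put $\mu(w)=\mu'(w)$ for $w\in\W$. Then $\nu=\SO(\mu)$ is stable in the new market, and
\begin{itemize}
\item[(a)] each $w\in\W$ obtains the better of $\mu'(w)$ and $\mu_\F(w)$;
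\item[(b)] each original firm $f$ has $\Ch'_f(\mu'(f)\cup\nu(f))=\mu'(f)$;
\item[(c)] each new firm $f$ obtains $\mu_\F(f)$.
\end{itemize}
\end{corollary}

\begin{proof}
An original firm has $\mu(f)=C'_f(\mu')\cap\W$ and $D_f(\mu)=D'_f(\mu')\cap\W$, so $\mu(f)\subseteq C_f(\mu)$ by (C1). A new firm has $\mu(f)=\emptyset$. Hence $\mu$ is firm quasi-stable, as Cantala (2004) observed, and Theorem \ref{main} gives stability and (a). Part (b) follows from (C2), since $\nu(f)\subseteq D_f(\mu)\subseteq D'_f(\mu')$. For a new firm, (a) gives $\nu(f)\subseteq\mu_\F(f)$, and the two sets have the same size by Lemma \ref{count}.
\end{proof}

\bigskip

\noindent{\Large\textbf{References}}

\bigskip

{\setlength{\parindent}{0pt}\setlength{\parskip}{\medskipamount}

Adachi H. (2000). On a characterization of stable matchings. Econ. Letters 68, 43--49.

Alkan A. (2002). A class of multipartner matching markets with a strong lattice structure. Econ. Theory 19, 737--746.

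Blum Y., Roth A.E., Rothblum U.G. (1997). Vacancy chains and equilibration in senior-level labor markets. J. Econ. Theory 76, 362--411.

Bonifacio A.G., Gui\~naz\'u N., Juarez N., Neme P., Oviedo J. (2022a). The lattice of worker-quasi-stable matchings. arXiv:2103.16330.

Bonifacio A.G., Gui\~naz\'u N., Juarez N., Neme P., Oviedo J. (2022b). The lattice of envy-free many-to-many matchings with contracts. arXiv:2206.10758.

Cantala D. (2004). Restabilizing matching markets at senior level. Games Econ. Behav. 48, 1--17.

Cantala D. (2011). Agreement toward stability in matching markets. Rev. Econ. Design 15, 293--316.

Echenique F., Oviedo J. (2004). Core many-to-one matchings by fixed-point methods. J. Econ. Theory 115, 358--376.

Fleiner T. (2003). A fixed-point approach to stable matchings and some applications. Math. Oper. Res. 28, 103--126.

Gale D., Shapley L.S. (1962). College admissions and the stability of marriage. Amer. Math. Monthly 69, 9--15.

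Hatfield J.W., Milgrom P.R. (2005). Matching with contracts. Amer. Econ. Rev. 95, 913--935.

Mart\'{\i}nez R., Mass\'o J., Neme A., Oviedo J. (2001). On the lattice structure of the set of stable matchings for a many-to-one model. Optimization 50, 439--457.

Mill\'an B. (2022). The outcome of the restabilization process in matching markets. arXiv:2202.12452.

Sotomayor M. (1996). A non-constructive elementary proof of the existence of stable marriages. Games Econ. Behav. 13, 135--137.

Wu Q., Roth A.E. (2018). The lattice of envy-free matchings. Games Econ. Behav. 109, 201--211.

Yang Y.-Y. (2023). Firm-quasi-stability and re-equilibration in matching markets with contracts. Preprint.

}

\end{document}
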